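# Reweighting Makes Data Reuse Beat Uniform Convergence in Stochastic Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods find a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz risk with initial gap $\Delta$ from $O(N)$ stochastic gradients, where $N=\Delta G^2\delta^{-1}\epsilon^{-3}$. This number of gradients is optimal. The number of *samples* can be smaller, since samples can be reused, but uniform convergence certifies reuse in dimension $d$ only from about $dG^2\epsilon^{-2}$ samples. We give a polynomial-time method that, for stochastic gradients bounded by $G$, reaches the same stationarity in expectation with

$$\tilde O\Big(\frac{G^2}{\epsilon^2}+\min\Big\{\frac{dG}{\epsilon},\ \sqrt{dN}\Big\}\Big)$$

samples. No convexity, weak convexity or smoothness is assumed. The bound is optimal up to logarithms when $d\le G/\epsilon$; we do not show that its dimension-dependent term is tight. If the risk is $C^2$ with a bounded Hessian of trace at most $\Lambda$, the same technique gives expected gradient norm $\epsilon$ from $\tilde O((G^2+G\sqrt{\Delta\Lambda})\epsilon^{-2})$ samples, with no dependence on the dimension. The method lets one fold of the data overfit, and learns example weights that cancel the overfitting from a cascade of less exposed folds.

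## 1 Introduction

This paper asks how much data is needed to find an approximately stationary point of an expected risk

$$f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\qquad w\in\mathbb R^d, \tag{1}$$

that may be nonsmooth and nonconvex. The distribution $\mathcal D$ is unknown. The learner receives $n$ independent samples and may evaluate stochastic gradients on them as often as it likes.

Write $G$ for the Lipschitz constant, $\Delta$ for the initial gap, and

$$N:=\frac{\Delta G^2}{\delta\epsilon^3}. \tag{2}$$

Cutkosky et al. [6] showed that a clipped and randomized momentum method reaches $(\delta,\epsilon)$-Goldstein stationarity with $O(N)$ stochastic gradients. The recent work [1] obtains the leading rate $\delta^{-1}\epsilon^{-3}$ for unmodified SGD with momentum, on weakly convex risks and under a relaxed criterion. Both analyses spend a fresh sample at every step.

### 1.1 Motivation

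The lower bounds that make these methods optimal count oracle calls [1; 2; 6; 12]. They leave open how far a fixed dataset can be stretched by making many passes over it. Two general tools address this question.

- **Uniform convergence.** Empirical stationarity transfers to the population once $n=\tilde O(dG^2\epsilon^{-2})$ [13; 18]. This multiplies the cost of estimating a single gradient by the dimension.
- **Stability by noise.** Perturbing the empirical gradients limits overfitting [3; 7; 22]. The remaining bias is bounded in proportion to the privacy parameter, which must therefore be of order $\epsilon/G$. The resulting sample size is $\tilde O(\sqrt{dN}\,G/\epsilon)$. This is the geometric mean of $N$ and $dG^2\epsilon^{-2}$, so it never improves on both.

Both tools keep the empirical gradient close to the population gradient along the trajectory. We show that it is cheaper to let the two drift apart and then correct the difference.

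### 1.2 Our contribution

All results assume that stochastic gradients have norm at most $G$. The upper bounds hold in expectation.

- **A gradient oracle built from reused data.** Algorithm 1 answers $T$ adaptive gradient queries. Each answer is the population gradient, plus Gaussian noise of standard deviation $\sigma_0$ per coordinate, plus a bias. For any optimizer, the root-mean-square bias over the rounds is $\tilde O(G/\sqrt n)$ when $T\ge n$ and $\sigma_0=\tilde\Omega(G\sqrt T/n)$ (Theorem 1). For an optimizer with $B$ nats of memory and $\sigma_0=G$, it is $\tilde O(G/\sqrt n+GB/n)$, and $T$ enters only through logarithms (Theorem 2).
- **Results for Lipschitz risks.** A momentum method driven by this oracle finds a Goldstein stationary point with the sample size stated in the abstract (Theorem 3). Up to logarithms, this improves on uniform convergence by a factor of at least $\min\{d,G/\epsilon\}$. It improves on one pass whenever $d$ and $G^2\epsilon^{-2}$ are both much smaller than $N$.
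- **Results under a bounded Hessian trace.** For $C^2$ risks with a bounded Hessian of trace at most $\Lambda$, we obtain the rate $\tilde O((G^2+G\sqrt{\Delta\Lambda})\epsilon^{-2})$, independently of the dimension (Theorem 4).

Theorem 5 gives two lower bounds. Every learner needs $\Omega(G^2\epsilon^{-2})$ samples, and empirical risk minimization can need $\Omega(dG^2\epsilon^{-2})$.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors. On $\mathbb R^m$ we use $\langle a,b\rangle_m=\frac1m\sum_ia_ib_i$ and its norm $\|\cdot\|_m$. The all-ones vector is $\mathbf 1$. The sample space $\mathcal Z$ is standard Borel, and all maps are measurable.

**Definition 1 (Optimizer).** An *optimizer* has a random seed $\zeta$ independent of the data and a deterministic initial state $x_1$. In round $t$ it queries a point $v_t=V_t(x_t,\zeta)$, receives a vector $u_t$, and moves to $x_{t+1}=\Phi_t(x_t,u_t,\zeta)$. It has *memory $B$* if all its states lie in a fixed set with at most $e^B$ elements.

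### 2.2 Stationarity criteria

The Goldstein subdifferential $\partial_\delta f(w)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $w$. Following [21], we measure stationarity by $\operatorname{dist}(0,\partial_\delta f(w))$.

**Remark 1.** The $L_2$-regularized measure of [1] satisfies $\|\partial_{+\mu}f(w)\|\le\operatorname{dist}(0,\partial_\delta f(w))+\sqrt\mu\,\delta$. If $\nabla f$ is $\rho$-Lipschitz, then $\|\nabla f(w)\|\le\operatorname{dist}(0,\partial_\delta f(w))+\rho\delta$. Our results therefore cover both criteria, with $\delta=\epsilon/\sqrt\mu$ and $\delta=\epsilon/\rho$ respectively.

### 2.3 Key assumptions

**Assumption 1 (Lipschitz risk).** The function $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$, where $G,\Delta>0$.

**Assumption 2 (Bounded stochastic gradients).** The learner can evaluate a map $\hat g(w;z)$ with $\|\hat g(w;z)\|\le G$. Its mean $g(w):=\mathbb E_{Z\sim\mathcal D}[\hat g(w;Z)]$ equals $\nabla f(w)$ for almost every $w$.

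By the theorems of Rademacher and Fubini, Assumption 2 holds if every loss is $G$-Lipschitz and $\hat g$ is its gradient, set to zero where the gradient does not exist.

## 3 Algorithm and analysis

### 3.1 Cascaded reweighting

Algorithm 1 splits the data into $J$ folds of size $m$. Only the first fold answers the optimizer. Each fold adjusts its example weights so that its weighted gradient follows that of the next fold, which it sees through noise.

---

**Algorithm 1: Cascaded Reweighting**

**Input:** independent samples $z_{j,i}\sim\mathcal D$ for $j\in[J]$ and $i\in[m]$; noise levels $\sigma_0,\dots,\sigma_{J-1}$; step sizes $\gamma_1,\dots,\gamma_{J-1}$; for Option-II, a budget $M$.

Set all weights $\omega_{j,i}=1$ and all counters $c_j=0$. For $t=1,\dots,T$:

1. Receive $v_t$. Put $y_{0,t}=0$, and $y_{j,t}=\frac1m\sum_i\omega_{j,i}\,\hat g(v_t;z_{j,i})$ for $j\in[J]$.
2. For $0\le j<J$, draw an independent $\xi_{j,t}\sim\mathcal N(0,I_d)$ and form the message
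$$u_{j,t}=y_{j+1,t}-y_{j,t}+\sigma_j\xi_{j,t}.$$
3. Return $u_{0,t}$ to the optimizer.
4. For $1\le j<J$ and $i\in[m]$, set
$$\omega_{j,i}\leftarrow\operatorname{clip}_{[0,2]}\big(\omega_{j,i}+\gamma_j\langle u_{j,t},\hat g(v_t;z_{j,i})\rangle\big).$$
5. **(Option-I)** Do nothing more.

   **(Option-II)** For $1\le j<J$, add $\|y_{j,t}-y_{j-1,t}\|^2/\sigma_{j-1}^2$ to $c_j$. If some $c_j\ge M$, take the largest such $j$ and reset the weights and counters of folds $1,\dots,j$ to their initial values.

---

The optimizer receives $y_{1,t}+\sigma_0\xi_{0,t}$, so the quantity to control is

$$\mathrm{err}^2:=\frac1T\sum_{t=1}^T\mathbb E\|y_{1,t}-g(v_t)\|^2. \tag{3}$$

The design rests on two facts. First, moderate overfitting of a fold can be undone for a whole sequence of queries by *one* weight vector, made of the importance weights between $\mathcal D$ and the posterior law of the samples. Second, online gradient descent can compete with that unknown vector using very noisy feedback. The noise enters step 4 only through scalar products, so it costs no factor of $d$. The next fold is therefore less exposed than the fold it corrects, and after logarithmically many folds no correction is needed.

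### 3.2 Results for the gradient oracle

The first result applies to every optimizer. Its proof is in Appendix B.1.

**Theorem 1.** *Suppose Assumption 2 holds. Let $3\le m\le T$ and $J=1+\lceil\log_2m\rceil$. Run Option-I with*

$$\sigma_0\ge\frac{15G\sqrt{T\ln m}}{m},\qquad\sigma_j^2=2^j\sigma_0^2,\qquad\gamma_j=\frac1{m\sigma_j^2}.$$

*Then, for every optimizer, $\mathrm{err}^2\le218\,G^2J/m$.*

**Remark 2.** At this noise level, the stability bound for the unweighted empirical gradient gives a bias of order $G/\sqrt{\ln m}$. Reweighting brings it down to nearly the error of a single non-adaptive query.

Option-II exploits the fact that an optimizer with little memory cannot retain much information about the data. The proof is in Appendix B.2.

**Theorem 2.** *Suppose Assumption 2 holds. Let $T\ge4$, $J=\lceil\log_2T\rceil$ and $\iota=\ln(JT^2m)$. Run Option-II with $M=B+\iota$, $\sigma_0=G$, and*

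$$\sigma_j^2=\frac{2^{j+14}G^2}{m},\qquad\gamma_j=\frac{1}{2^{j+1}G^2}\qquad(j\ge1).$$

*Then, for every optimizer with memory $B$,*

$$\mathrm{err}^2=O\Big(\frac{G^2\iota}{m}+\frac{G^2J(B+\iota)^2}{m^2}\Big).$$

**Remark 3.** A union bound over the $e^B$ states gives error about $G\sqrt{B/n}$. Theorem 2 replaces this by about $G/\sqrt n+GB/n$, for any polynomial number of rounds.

### 3.3 Results for Lipschitz risks

As the optimizer we use the clipped momentum method of [6]. We round its momentum to a grid so that its memory is finite.

---

**Algorithm 2: Clipped Momentum on a Grid**

**Input:** $\delta$, a block length $H$, a multiple $T$ of $H$, and a scale $\Sigma$.

Set $r=\delta/(2H)$, $\eta=r/(\Sigma\sqrt H)$, $h=r/(H\sqrt d)$ and $w_1=p_1=0$. For $t=1,\dots,T$:

1. Draw $\tau_t$ uniformly from $[0,1]$ and $\zeta_t$ uniformly from the unit ball.
2. Query $v_t=w_t+\tau_tp_t+r\zeta_t$ and receive $u_t$.
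3. Set $w_{t+1}=w_t+p_t$.
4. Project $p_t-\eta u_t$ onto the ball of radius $r$, and round each coordinate toward zero to $h\mathbb Z$. Call the result $p_{t+1}$.

**Output:** the first iterate $\hat w$ of one of the $T/H$ consecutive blocks of length $H$, chosen uniformly.

---

Our main result follows. Its proof is in Appendix B.3.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le G$ and $0<\delta\le\Delta/\epsilon$, and put $L=\ln(3dN)$. There is a randomized algorithm whose output satisfies $\mathbb E[\operatorname{dist}(0,\partial_\delta f(\hat w))]\le\epsilon$ and which uses*

$$n=O\Big(\frac{G^2}{\epsilon^2}L^2+\min\Big\{\frac{dG}{\epsilon}L^{5/2},\ \sqrt{dN}\,L^{3/2}\Big\}\Big)$$

*samples. It makes $O(ndN)$ evaluations of $\hat g$, with $O(d)$ further operations per evaluation.*

**Remark 4.** For $d\le G/\epsilon$, finding a stationary point takes no more data, up to logarithms, than estimating the gradient at one fixed point. In this regime $\Delta$ and $1/\delta$ affect the sample size only logarithmically.

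**Remark 5.** Under the criterion of [1], Remark 1 gives the same bound with $N=\Delta G^2\mu^{1/2}\epsilon^{-4}$, provided $\epsilon^2\le\Delta\sqrt\mu$.

### 3.4 Results under a bounded Hessian trace

Theorem 1 does not involve $d$. The dimension enters the $\sqrt{dN}$ bound only through the harm that isotropic noise does to the optimizer. For a smooth risk, that harm is governed by the trace of the Hessian. The proof of the next result is in Appendix B.4.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $f$ is $C^2$, and $g=\nabla f$. Suppose also that $\|\nabla^2f\|\le\rho$ and $\operatorname{tr}\nabla^2f\le\Lambda$ everywhere, where $\Lambda>0$. For $m\ge3$, set*

$$S=\frac m{10G}\sqrt{\frac{\Delta}{\Lambda\ln m}},\qquad T=\max\{m,\lceil\rho S\rceil\}.$$

*Run Option-I as in Theorem 1, with the smallest allowed $\sigma_0$. Use the optimizer $w_1=0$, $v_t=w_t$, $w_{t+1}=w_t-(S/T)u_{0,t}$. Then a uniformly chosen iterate $\hat w\in\{w_1,\dots,w_T\}$ satisfies*

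$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{218\,G^2J+43\,G\sqrt{\Delta\Lambda\ln m}}{m}.$$

*Hence $\tilde O((G^2+G\sqrt{\Delta\Lambda})\epsilon^{-2})$ samples give $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$. Neither $d$ nor $\rho$ appears in the sample size, even inside a logarithm.*

### 3.5 Lower bound analysis

Part (a) below is the standard estimation bound (compare [9]), adapted to our criteria. Both parts are proved in Appendix B.5.

**Theorem 5.** *Let $0<\epsilon\le G/28$ and $0<\delta\le\Delta/(56\epsilon)$.*

*(a) For every learner with $n\le G^2/(3000\epsilon^2)$ samples, there is a problem satisfying Assumptions 1 and 2 on which $\mathbb E[\operatorname{dist}(0,\partial_\delta f(\hat w))]>\epsilon$. Its risk is smooth and convex, with $\operatorname{tr}\nabla^2f\le196\epsilon^2/\Delta$.*

*(b) There are absolute constants $c,d_0>0$ such that, for each $d\ge d_0$, some problem satisfying Assumptions 1 and 2 has the following property. If $n\le c\,dG^2/\epsilon^2$, then with probability at least $1/2$ every empirical risk minimizer $w$ has $\operatorname{dist}(0,\partial_\delta f(w))=2\epsilon$.*

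In this range of $\epsilon$ and $\delta$, Theorem 3 is thus optimal up to logarithms when $d\le G/\epsilon$. Theorem 4 is optimal up to logarithms when $196\epsilon^2\le\Delta\Lambda=O(G^2)$. For fixed $G$, $\Delta$ and $\Lambda$, its exponent of $\epsilon$ is always optimal.

### 3.6 Comparison with prior results

| Approach | Samples | $d=\epsilon^{-1}$ | $d=\epsilon^{-3}$ |
|---|---|---|---|
| One-pass momentum [6] | $N$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Uniform convergence [13] | $dG^2\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ |
| Noise without reweighting, via [3] | $\sqrt{dN}\,G\epsilon^{-1}$ | $\epsilon^{-3.5}$ | $\epsilon^{-4.5}$ |
| Option-I | $G^2\epsilon^{-2}+\sqrt{dN}$ | $\epsilon^{-2.5}$ | $\epsilon^{-3.5}$ |
| Option-II | $G^2\epsilon^{-2}+dG\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |

Table 1: Sample sizes for Goldstein stationarity, without logarithms. The last two columns take $G=\Delta=1$ and $\delta=\epsilon$.

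- **Samples and computation.** We use fewer samples than one-pass methods and more gradient evaluations. The oracle lower bounds of [1; 2; 12; 14] are unaffected.
- **Smooth losses.** If every loss is smooth, variance reduction uses $O(\epsilon^{-3})$ samples [8], as does a recent minibatch proximal method [24]. Theorem 4 reaches $\tilde O(\epsilon^{-2})$. It needs the trace bound on the risk, and no smoothness of individual losses.
- **Warm starts.** For bounded losses on a bounded domain, one can minimize the empirical risk globally and then make one pass over new data, in the spirit of [15]. This gives about $d^{1/3}N^{2/3}$ samples, which exceeds $\sqrt{dN}$ when $d<N$.
- **Convex problems.** Carmon et al. [4] proved the bound $\tilde O(d/\epsilon+1/\epsilon^2)$ for the excess risk of convex empirical minimizers. Theorem 3 attains the same form for nonconvex stationarity, where empirical minimizers fail by Theorem 5(b).

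## 4 Further related work

Foster et al. [9] separated sample complexity from oracle complexity for stationary points. They showed that $\tilde O(\epsilon^{-2})$ samples suffice for smooth convex problems. Chen et al. [5] prove oracle lower bounds for nonconvex problems in which a sample can be queried repeatedly.

Our proofs borrow several ideas from adaptive data analysis. Noise and description length as controls on overfitting come from [3; 7], as does checking a training set against a holdout [7]. Jung et al. [11] analyze generalization through the posterior law of the sample. We use the Rényi moment calculation of [19]. Correcting a predictor by online learning follows private multiplicative weights [10], and analysts with limited dependence on the past appear in [23]. For $d=1$, Theorem 1 answers $T\ge\alpha^{-2}$ bounded statistical queries to accuracy $\alpha$ with $\tilde O(\sqrt T/\alpha)$ samples. The bound in [3] is $\tilde O(\sqrt T/\alpha^2)$, but it controls the worst query, whereas ours controls the average.

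Lemma 2 uses Marton's conditioning argument [17]. The Hessian trace has served as a substitute for the dimension in private convex optimization [16]. Reweighting examples to match a validation gradient was proposed for robust training in [20]. To our knowledge, the use of posterior importance weights as an online comparator, the cascade, and its reset rule are new.

## 5 Conclusion

Learned example weights allow a dataset to be reused well beyond the range of uniform convergence. With bounded stochastic gradients, they give the estimation rate $\tilde O(\epsilon^{-2})$ for all Lipschitz risks in dimension up to $G/\epsilon$, and for smooth risks with bounded Hessian trace in any dimension.

**Open questions.** We have no matching lower bound for the term $\min\{dG/\epsilon,\sqrt{dN}\}$. Our method uses full batches, and it would be useful to keep its sample size with only $\tilde O(N)$ gradient evaluations. We also do not treat stochastic gradients that merely have bounded variance.

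## A Preliminary lemmas

### A.1 Additional notation

In Appendices A, B.1 and B.2 we rescale so that $G=1$. Write $q_t(z)=\hat g(v_t;z)$ and $g_t=g(v_t)$. For a random sequence $a=(a_t)$, let $\|a\|_T^2=\frac1T\sum_t\mathbb E\|a_t\|^2$, with inner product $\langle\cdot,\cdot\rangle_T$. Define

$$e_j=\|y_j-g\|_T,\qquad D_j=\|y_{j+1}-y_j\|_T^2.$$

Thus $\mathrm{err}=e_1$.

A *window* of fold $j$ is a maximal interval of rounds between consecutive resets of that fold. Under Option-I, and always for fold $J$, the only window is $[T]$. The *stacked query* of an interval $W$ is

$$\phi_W(z)=|W|^{-1/2}(q_t(z))_{t\in W},$$

which takes values in a Euclidean unit ball. We write $\mathcal D\phi=\mathbb E_{Z\sim\mathcal D}[\phi(Z)]$.

### A.2 Existence of correcting weights

**Lemma 1.** *Let $(z_1,\dots,z_m)\sim Q$ with $Q\ll\mathcal D^m$. Let $\lambda_i$ be the density, relative to $\mathcal D$, of the conditional law of $z_i$ given $z_{<i}$. Put*

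$$\omega_i^*=\min\{2,1/\lambda_i(z_i)\},\qquad b_i=\int(1-2\lambda_i)_+\,d\mathcal D.$$

*(a) For every fixed map $\phi$ into a Euclidean unit ball,*

$$\frac1m\sum_i\omega_i^*\phi(z_i)-\mathcal D\phi=U+V,\qquad\mathbb E_Q\|U\|^2\le\frac2m,\qquad\|V\|\le\frac1m\sum_ib_i.$$

*(b) With $K=\mathrm{KL}(Q\|\mathcal D^m)$, we have $\mathbb E_Q\sum_i(\omega_i^*-1)^2\le6K$ and $\mathbb E_Q\sum_ib_i\le2K$.*

*Proof.* Given $z_{<i}$, the mean of $\omega_i^*\phi(z_i)$ is $\int\min\{2\lambda_i,1\}\phi\,d\mathcal D$. This lies within $b_i$ of $\mathcal D\phi$. The conditional second moment is at most $2\,\mathbb E_Q[\omega_i^*\mid z_{<i}]\le2$. Taking $U$ to be the average of the resulting martingale differences proves (a).

For (b), the chain rule and the inequality $\lambda\ln\lambda-\lambda+1\ge(\sqrt\lambda-1)^2$ give

$$K\ge\sum_i\mathbb E_Q\int(\sqrt{\lambda_i}-1)^2\,d\mathcal D.$$

It remains to check two pointwise bounds:

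$$\lambda\big(\min\{2,1/\lambda\}-1\big)^2\le6(\sqrt\lambda-1)^2,\qquad(1-2\lambda)_+\le2(\sqrt\lambda-1)^2.$$

For $\lambda\ge1/2$, the first follows from $(1+\lambda^{-1/2})^2\le6$. For $\lambda<1/2$, it follows from $1/2\le6(1-2^{-1/2})^2$. The second follows from $(2\sqrt\lambda-1)^2\ge0$. □

Call a sample $(z_1,\dots,z_m)$ *$\theta$-correctable for $\phi$* if some $\omega\in[0,2]^m$ satisfies

$$\|\omega-\mathbf 1\|_m^2\le\frac{24\theta}m,\qquad\Big\|\frac1m\sum_i\omega_i\phi(z_i)-\mathcal D\phi\Big\|\le\frac3{\sqrt m}+\frac{8\theta}m. \tag{4}$$

**Lemma 2.** *Fix $\theta>0$ and a map $\phi$ into a Euclidean unit ball. A sample from $\mathcal D^m$ fails to be $\theta$-correctable for $\phi$ with probability at most $e^{-\theta}$.*

*Proof.* Suppose the failure event has larger probability, and let $Q$ be $\mathcal D^m$ conditioned on it. Then $\mathrm{KL}(Q\|\mathcal D^m)<\theta$. By Lemma 1 and Markov's inequality, the events

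$$\sum_i(\omega_i^*-1)^2>24\theta,\qquad\sum_ib_i>8\theta,\qquad\|U\|>3/\sqrt m$$

have $Q$-probabilities at most $1/4$, $1/4$ and $2/9$. Some sample in the failure event avoids all three. That sample satisfies (4), a contradiction. □

### A.3 One step of the cascade

**Lemma 3.** *Fix $1\le j<J$ with $\gamma_j\le1/4$. For each window $W$ of fold $j$, let $\omega^W\in[0,2]^m$ be any random vector, which may depend on the whole run. Put $y_t^*=\frac1m\sum_i\omega_i^Wq_t(z_{j,i})$ for $t\in W$, and*

$$a_j=\|y^*-g\|_T,\qquad R_j=\frac1{\gamma_jT}\,\mathbb E\sum_W\|\omega^W-\mathbf 1\|_m^2+\gamma_j\sigma_j^2.$$

*Then*

$$e_j^2+\tfrac12D_j\le e_{j+1}^2+2R_j+4a_j^2. \tag{5}$$

*Proof.* Drop the index $j$ from $\gamma,\sigma,u,\xi$, and let $\omega_t$ be the weights in round $t$. Define $A_tx=(\langle x,q_t(z_{j,i})\rangle)_{i\in[m]}$. Then $\|A_tx\|_m\le\|x\|$, and $\mathbb E\|A_t\xi_t\|_m^2\le1$ conditionally on the past.

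Clipping is a projection onto $[0,2]^m$. Expanding $\|\omega_t+\gamma A_tu_t-\omega^W\|_m^2$ and telescoping over $W$ gives

$$-\sum_{t\in W}\langle u_t,y_{j,t}-y_t^*\rangle\le\frac{\|\omega^W-\mathbf 1\|_m^2}{2\gamma}+\frac\gamma2\sum_{t\in W}\|A_tu_t\|_m^2.$$

Substitute $-u_t=y_{j,t}-y_{j+1,t}-\sigma\xi_t$ and move the noise to the right. It contributes

$$\sigma\sum_{t\in W}\langle A_t\xi_t,\omega_t-\omega^W\rangle_m\le\sigma\sum_{t\in W}\langle A_t\xi_t,\omega_t-\mathbf 1\rangle_m+\frac{\|\omega^W-\mathbf 1\|_m^2}{2\gamma}+\frac{\gamma\sigma^2}2\Big\|\sum_{t\in W}A_t\xi_t\Big\|_m^2.$$

Now sum over windows and take expectations. The first term on the right has mean zero. The start of the window containing $t$ is determined before $\xi_t$ is drawn, so cross terms vanish and $\mathbb E\sum_W\|\sum_{t\in W}A_t\xi_t\|_m^2\le T$. Also $\frac1T\sum_t\mathbb E\|A_tu_t\|_m^2\le D_j+\sigma^2$. Hence

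$$\langle y_j-y_{j+1},y_j-y^*\rangle_T\le R_j+\tfrac\gamma2D_j.$$

It follows that

$$e_j^2-e_{j+1}^2+D_j=2\langle y_j-y_{j+1},y_j-g\rangle_T\le2R_j+\gamma D_j+2a_j\sqrt{D_j}.$$

Finally, use $\gamma\le1/4$ and $2a_j\sqrt{D_j}\le D_j/4+4a_j^2$. □

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Let the transcript $\Pi$ consist of the seed and all messages. Given the data, $\Pi$ has a positive density $F$ with respect to the law of the seed times Lebesgue measure. Every query is a function of the earlier part of $\Pi$. Under Option-I, each weight $\omega_{j,i}$ is a function of the earlier part of $\Pi$ and of $z_{j,i}$ alone.

Fix a fold $j$ and replace one of its samples. For a fixed past transcript, $y_{j,t}$ changes by at most $4/m$ and the other weighted means do not change. Only the messages $u_{j-1,t}$ and $u_{j,t}$ are affected. Put $\sigma_J^2=2^J\sigma_0^2$ and

$$\kappa_j=\frac{16T}{m^2}\big(\sigma_{j-1}^{-2}+\sigma_j^{-2}\big)=\frac{48T}{m^2\sigma_j^2}\le\frac{2^{1-j}}{1+6\ln m}.$$

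Two Gaussian densities $\varphi,\varphi'$ with covariance $\sigma^2I$ and means at distance $x$ satisfy $\int\varphi'^{\,s}\varphi^{1-s}=\exp(s(s-1)x^2/(2\sigma^2))$. Integrating the rounds from last to first, we find that the transcript densities of the two datasets satisfy

$$\int F'^{\,s}F^{1-s}\le e^{s(s-1)\kappa_j/2}\qquad(s\ge1). \tag{6}$$

Apply Lemma 1 conditionally on $\Pi$, with $Q$ the posterior law of fold $j$ and $\phi=\phi_{[T]}$. Let $F_i$ be the density of $\Pi$ given only the first $i$ samples of this fold. By Bayes' rule, $\lambda_i(z_{j,i})=F_i(\Pi)/F_{i-1}(\Pi)$.

Write $X_i=1/\lambda_i(z_{j,i})$. The pair $(F_{i-1},F_i)$ is an average of pairs $(F',F)$ from datasets that differ in one sample. The map $(x,y)\mapsto x^sy^{1-s}$ is jointly convex, so (6) gives

$$\mathbb EX_i=1,\qquad\mathbb EX_i^s=\mathbb E\int F_{i-1}^sF_i^{1-s}\le e^{s(s-1)\kappa_j/2}.$$

Taking $s=2$ yields

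$$\mathbb E\|\omega^*-\mathbf 1\|_m^2\le e^{\kappa_j}-1\le2\kappa_j.$$

Taking $s=1+6\ln m$, so that $s\kappa_j\le1$, yields

$$\mathbb Eb_i=\mathbb E(X_i-2)_+\le2^{1-s}\,\mathbb EX_i^s\le(\sqrt e/2)^{s-1}\le1/m.$$

Since $b_i\le1$, we have $\mathbb E\|V\|^2\le1/m$.

With $\omega^*$ as the comparator in Lemma 3, we obtain

$$a_j^2\le\frac{(\sqrt2+1)^2}m\le\frac6m,\qquad R_j\le\frac{2\kappa_j}{\gamma_jT}+\frac1m=\frac{97}m.$$

The condition $\gamma_j\le1/4$ holds because $T\ge m$.

The last fold has unit weights and $\kappa_J\le1/m$. Comparing its weights with its own $\omega^*$ gives

$$e_J\le\sqrt{6/m}+\sqrt{2\kappa_J}\le4/\sqrt m.$$

Summing (5), we conclude that $e_1^2\le16/m+218(J-1)/m\le218J/m$. □

### B.2 Proof of Theorem 2

For a window $W=[a,b]$ of fold $j$, define its *energy*

$$E_W=\sum_{a\le t<b}\|\mu_t\|^2,\qquad\mu_t=\frac{y_{j,t}-y_{j-1,t}}{\sigma_{j-1}}.$$

The last round is omitted because its messages do not affect the queries in $W$. For $j<J$, the reset rule ensures $E_W<M$.

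**Lemma 4.** *With probability at least $1-1/m$, the following holds for every fold $j$ and each of its windows $W=[a,b]$. Fold $j$ is $\theta_W$-correctable for $\phi_W$, where*

$$\theta_W=3E_W+3+2B\,\mathbb 1[a>1]+2\iota.$$

*Proof.* Fix $j$, $a$, $b$, a state $x$ and an integer $E\ge1$. Set $\theta=3E+2B\,\mathbb 1[a>1]+2\iota$. Let $\mathcal B$ be the event that $W=[a,b]$ is a window of fold $j$, $x_a=x$, $E_W\le E$, and fold $j$ is not $\theta$-correctable for $\phi_W$.

Let $\mathcal G$ consist of the seed, the folds with index below $j$, and the noises $\xi_{i,t}$ with $i<j-1$. At the start of a window of fold $j$, all lower folds have their initial weights and counters. Inside the window, their resets are triggered only by their own counters. On $\mathcal B$, the optimizer and the lower folds can therefore be simulated from $x$, $\mathcal G$ and the messages $u_{j-1,t}$. That is,

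$$\phi_W=\Psi\big(\mathcal G,(\mu_t+\xi_t)_{a\le t<b}\big)\quad\text{on }\mathcal B,$$

where $\xi_t=\xi_{j-1,t}$ and $\Psi$ is a deterministic map.

Let $\mathcal F_t$ be generated by all data, the seed, all noises with first index other than $j-1$, and $\xi_1,\dots,\xi_t$. The truncation

$$\tilde\mu_t=\mu_t\,\mathbb 1\Big[\sum_{a\le s\le t}\|\mu_s\|^2\le E\Big]$$

is $\mathcal F_{t-1}$-measurable. It equals $\mu_t$ on $\mathcal B$ for $a\le t<b$. Define a probability measure $\tilde{\mathbb P}$ by the density

$$Y=\exp\Big(-\sum_{a\le t<b}\langle\tilde\mu_t,\xi_t\rangle-\frac12\sum_{a\le t<b}\|\tilde\mu_t\|^2\Big).$$

Under $\tilde{\mathbb P}$, the vectors $\tilde\mu_t+\xi_t$ are independent standard Gaussians. They are independent of $\mathcal F_{a-1}$, whose law is unchanged. So fold $j$ has law $\mathcal D^m$ and is independent of $\Psi(\mathcal G,(\tilde\mu_t+\xi_t)_t)$. Lemma 2 gives $\tilde{\mathbb P}(\mathcal B)\le e^{-\theta}$.

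Since $\sum_t\|\tilde\mu_t\|^2\le E$, we have $\mathbb E[Y^{-1}]\le e^E$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal B)\le\sqrt{\tilde{\mathbb P}(\mathcal B)\,\mathbb E[Y^{-1}]}\le e^{-E-B\,\mathbb 1[a>1]-\iota}.$$

There are at most $e^B$ choices of $x$, and only one when $a=1$. Summing over $x$, $E$, $j$, $a$ and $b$ gives at most $JT^2e^{-\iota}=1/m$. Taking $E=\lfloor E_W\rfloor+1$ proves the lemma. □

On the event of Lemma 4, let $\omega^W$ be the vector closest to $\mathbf 1$ that satisfies (4) with $\theta_W$. Off that event, let $\omega^W=\mathbf 1$. We now bound the terms in (5).

*Comparator error.* For $j<J$ we have $\theta_W\le8M$. An unweighted mean has error at most $2$, so

$$a_j^2\le\Big(\frac3{\sqrt m}+\frac{64M}m\Big)^2+\frac4m. \tag{7}$$

*Regret.* Let $\mathcal T_i=\sum_t\|y_{i,t}-y_{i-1,t}\|^2/\sigma_{i-1}^2$, so that $\mathbb E\mathcal T_i=TD_{i-1}/\sigma_{i-1}^2$. Counter $i$ reaches the budget at most $\mathcal T_i/M$ times. Fold $j$ is reset only when a counter with index $i\ge j$ does so. Its first window has $\theta_W\le3E_W+5\iota$, and every later one has $\theta_W\le3E_W+5M$. Hence

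$$\sum_W\theta_W\le5\iota+8\sum_{i=j}^{J-1}\mathcal T_i.$$

Since $\gamma_j\sigma_j^2=2^{13}/m$, the first bound in (4) gives

$$R_j\le\frac{24\sigma_j^2}{2^{13}}\Big(\frac{5\iota}T+8\sum_{i=j}^{J-1}\frac{D_{i-1}}{\sigma_{i-1}^2}\Big)+\frac{2^{13}}m.$$

We sum this over $j$, using three facts:

- $\sum_{j=1}^{J-1}\sigma_j^2=O(T/m)$.
- For $i\ge2$, $\sum_{j=1}^i\sigma_j^2\le4\sigma_{i-1}^2$.
- The term $i=1$ is $O(1/m)$, because $D_0\le4$, $\sigma_0=1$ and $\sigma_1^2=O(1/m)$.

As $2\cdot24\cdot8\cdot4/2^{13}<1/4$, we obtain

$$2\sum_{j=1}^{J-1}R_j\le\frac14\sum_{j=1}^{J-2}D_j+O\Big(\frac{\iota+J}m\Big). \tag{8}$$

*The last fold.* Its single window has $1\le\theta_W\le3\mathcal T_J+5\iota$. On the event of Lemma 4, the root-mean-square error of its unweighted mean is at most

$$\min\Big\{2,\ \frac3{\sqrt m}+\frac{8\theta_W}m+\sqrt{\frac{24\theta_W}m}\Big\}\le12\sqrt{\frac{\theta_W}m}.$$

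Since $m\sigma_{J-1}^2\ge2^{13}T$, it follows that

$$e_J^2\le\frac{432\,TD_{J-1}}{m\sigma_{J-1}^2}+O\Big(\frac\iota m\Big)\le\frac14D_{J-1}+O\Big(\frac\iota m\Big). \tag{9}$$

Sum (5) over $j$ and insert (7)–(9). The terms $D_j$ on the right are absorbed by those on the left. Because $J=O(\iota)$, this leaves $e_1^2=O(\iota/m+JM^2/m^2)$. □

### B.3 Proof of Theorem 3

The next lemma follows the analysis of [6], with bias and rounding added.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold and Algorithm 2 receives $u_t=y_t+\nu_t$. Assume that $\nu_t$ has mean zero given the earlier rounds, that $\mathbb E\|\nu_t\|^2\le\Sigma^2$ and $\mathbb E\|u_t\|^2\le\Sigma^2$, and that $\Sigma\ge G$. Then*

$$\mathbb E[\operatorname{dist}(0,\partial_\delta f(\hat w))]\le\frac{2\Delta H}{\delta T}+\frac{7\Sigma}{\sqrt H}+2\|y-g\|_T.$$

*Proof.* Let $\bar f(w)=\mathbb E f(w+r\zeta_1)$. Then $\nabla\bar f(w)=\mathbb E g(w+r\zeta_1)$ and $\bar f(0)-\inf\bar f\le\Delta+Gr$. The pair $(\tau_t,\zeta_t)$ is independent of $(w_t,p_t)$, so

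$$\mathbb E[\bar f(w_{t+1})-\bar f(w_t)]=\mathbb E\langle g_t,p_t\rangle.$$

Fix a block, and let $\bar g$ be the average of $g_t$ over it. Each query has a density and lies within $Hr+r\le\delta$ of the first iterate of the block. So $\bar g$ belongs almost surely to the Goldstein subdifferential at that iterate.

Let $p^*=-r\bar g/\|\bar g\|$, with $p^*=0$ if $\bar g=0$. Rounding stays in the ball of radius $r$ and moves a point by at most $r/H$. It therefore increases the squared distance to $p^*$ by at most $4r^2/H$. Telescoping over the block gives

$$\sum_t\langle u_t,p_t-p^*\rangle\le\frac{4r^2}\eta+\frac\eta2\sum_t\|u_t\|^2.$$

The right side has expectation at most $4.5\,r\Sigma\sqrt H$. Moreover $\mathbb E\langle\nu_t,p_t\rangle=0$ and $\mathbb E\|\sum_t\nu_t\|\le\Sigma\sqrt H$. Thus

$$\mathbb E\Big[\sum_t\langle g_t,p_t\rangle+rH\|\bar g\|\Big]\le6r\Sigma\sqrt H+2r\sum_t\mathbb E\|y_t-g_t\|.$$

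Sum over blocks, divide by $rT$, and use $G/T\le\Sigma/\sqrt H$. □

With Algorithm 1 as the source of gradients, Lemma 5 applies with $\Sigma^2=4G^2+d\sigma_0^2$. Choose

$$H=\lceil(21\Sigma/\epsilon)^2\rceil,\qquad T=H\lceil6\Delta/(\delta\epsilon)\rceil.$$

It then suffices to ensure $\mathrm{err}\le\epsilon/6$. Note that $N\ge G^2/\epsilon^2$, so all logarithms below are $O(L)$.

*Option-I.* Take $\sigma_0=G/\sqrt d$, so that $T=\Theta(N)$. For a sufficiently large absolute constant $C$, let

$$m=\big\lceil C\big(G^2L/\epsilon^2+\sqrt{dNL}\big)\big\rceil.$$

If $m\le T$, Theorem 1 applies and gives $\mathrm{err}\le\epsilon/6$ with $Jm=O(Lm)$ samples. If $m>T$, we instead answer each query with a fresh stochastic gradient. This uses $T<m$ samples, and Lemma 5 applies with $y_t=g_t$.

*Option-II.* Take $\sigma_0=G$, so that $T=\Theta(dN)$. The seed is $(\tau_t,\zeta_t)_{t\le T}$ and the state is $(w_t,p_t)$. The state lies in $h\mathbb Z^{2d}$, with coordinates of size at most $Tr$. Algorithm 2 therefore has memory

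$$B=2d\ln(2TH\sqrt d+1)=O(dL).$$

Theorem 2 gives $\mathrm{err}\le\epsilon/6$ with

$$m=\big\lceil C\big(G^2L/\epsilon^2+dGL^{3/2}/\epsilon\big)\big\rceil,$$

and again $n=O(Lm)$.

Use whichever option needs fewer samples. Each round evaluates $\hat g$ at most once per sample, which gives the operation count. □

### B.4 Proof of Theorem 4

Let $\eta=S/T\le1/\rho$. By smoothness,

$$f(w_t-\eta y_{1,t})\le f(w_t)-\frac\eta2\|g_t\|^2+\frac\eta2\|y_{1,t}-g_t\|^2.$$

For a standard Gaussian vector $\xi$, the heat equation gives

$$\frac d{ds}\mathbb Ef(x+\sqrt s\,\xi)=\frac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt s\,\xi)\le\frac\Lambda2.$$

The noise in one step therefore raises the expected risk by at most $\eta^2\sigma_0^2\Lambda/2$. Summing over $t$,

$$\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}S+\frac{225\,G^2S\Lambda\ln m}{m^2}+\mathrm{err}^2.$$

The first two terms sum to $42.5\,G\sqrt{\Delta\Lambda\ln m}/m$. Theorem 1 bounds the third. □

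### B.5 Proof of Theorem 5

In this proof, $x$ denotes the first coordinate of $w$.

*(a)* Let $r=\Delta/(14\epsilon)$ and $\beta=14\epsilon/G\le1/2$. Let $Z\in\{-1,1\}$ have mean $\pm\beta$, and take

$$\ell(w;z)=14\epsilon\sqrt{r^2+x^2}-Gzx/2.$$

This loss is $G$-Lipschitz. The two risks $f_\pm=14\epsilon\sqrt{r^2+x^2}\mp7\epsilon x$ are nonnegative and equal $\Delta$ at the origin. Their Hessian trace is at most $14\epsilon/r=196\epsilon^2/\Delta$.

For $x\le r/4$ we have $\partial_xf_+\le-3.5\epsilon$. Since $\delta\le r/4$, any output with $x\le0$ has stationarity measure at least $3.5\epsilon$ for $f_+$. By symmetry, the same holds for $f_-$ when $x>0$.

The two sample laws have KL divergence $n\beta\ln\frac{1+\beta}{1-\beta}\le3n\beta^2$. By Pinsker's inequality, their total variation distance is at most $1/3$. Under one of the two laws, the output is therefore on the wrong side with probability at least $1/3$. Its expected stationarity measure is then at least $7\epsilon/6$.

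*(b)* For $s\in\{-1,1\}^{d-1}$, let $o_s=(3\delta,\delta s)$. The open balls of radius $\delta$ around these points are disjoint. Let $Z=(Z_s)$ consist of independent uniform signs, and take

$$\ell(w;z)=2\epsilon|x|+\frac G2\sum_sz_s\,(\delta-\|w-o_s\|)_+.$$

This loss is $G$-Lipschitz, and its risk is $2\epsilon|x|$.

By the standard lower bound on binomial tails, the average of $n$ uniform signs is at most $-t$ with probability at least $e^{-C(1+nt^2)}$, for all $t\in[0,1]$ and an absolute constant $C$. Take $t=13\epsilon/G$. There are $2^{d-1}$ independent averages. If $d\ge d_0$ and $n\le c\,dG^2/\epsilon^2$, then with probability at least $1/2$ one of them is at most $-t$.

On that event, the empirical risk at the corresponding center is at most $6\epsilon\delta-6.5\epsilon\delta<0$. Outside the balls it is nonnegative. Every empirical minimizer thus lies in one of the balls, where $x>2\delta$ and $\operatorname{dist}(0,\partial_\delta f(w))=2\epsilon$. □
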